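\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,graphicx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ASE}{ASE}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Private Functionals for Geo-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the local model of Geo-Privacy (GP), user $i$ has a private point $x_i$ in a metric space, and an untrusted analyst wants averages $\frac1n\sum_i f(x_i)$. Smooth sensitivity gives instance-specific noise for one query $f$, but spends the whole privacy budget on it. The analyst usually wants a \emph{functional}, i.e., a possibly infinite family of queries such as a density map. Liang and Yi left the design of private functionals under GP open. We solve this problem for every functional on every geodesic space of bounded doubling dimension. Our $\eps$-GP mechanism releases a noisy location and one bit, and it is unbiased. On every dataset, its error is within a constant factor of the best unbiased $0.99\eps$-GP protocol for that dataset, even an interactive one. We also give a single mechanism on $\R^d$ that does not depend on the queries. Among non-interactive protocols, it is minimax optimal up to a factor $O(\log n)$ for every family closed under similarities. This factor is necessary, while the planar Laplace mechanism can lose $\Omega(\sqrt n)$. As applications, all soft thresholds, or all points of a Gaussian kernel density estimate, can be released at the price of one.
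\end{abstract}

\section{Introduction}
Local differential privacy (LDP) hides any two inputs from each other equally well. For locations and other numerical data, Geo-Privacy (GP) \cite{ABCP13,CABP13} is often a better fit: it allows inputs at distance $r$ to be $\eps r$-distinguishable. Liang and Yi \cite{LY24} showed how to exploit this when estimating $\frac1n\sum_i f(x_i)$. They carried smooth sensitivity \cite{NRS07} over to GP, so that a user who is far from the places where $f$ changes adds little noise.

\begin{table}[t]
\caption{Gaussian kernel density estimation (KDE) in the plane, at query point $t$ with bandwidth $h\le1/\eps$. Constant factors are omitted.}
\label{tab}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{c|cccc}
\hline
 & Planar Laplace, & Smooth sensitivity & This paper, & This paper,\\
 & any estimator & \cite{LY24} & tailored & query-independent\\
\hline\hline
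Queries per message & all $t$, all $h$ & one & all $t$ & all $t$, all $h$\\
\hline
Worst-case MSE & $\ge\min\{1,\frac1{n\eps^4h^4}\}$ & $\frac1{n\eps^2h^2}$ & $\frac1{n\eps^2h^2}$ & $\frac{\log n}{n\eps^2h^2}$\\
\hline
Variance at distance $r$ from $t$ & -- & $\ge\frac{e^{-2\gamma r}}{\eps^2h^2}$, with $2\gamma<\eps$ & $\frac{e^{-\eps r}}{\eps^2h^2}$ (optimal) & --\\
\hline
\end{tabular}}
\end{table}

\paragraph{Private functionals}
One query is rarely enough. An analyst studying incomes wants every threshold, and one studying accidents wants the density at every point of the map. We call a family $F=(f_t)_t$ of queries a \emph{functional}. Releasing it with one privacy budget was left as future work in \cite{LY24}. Neither existing approach does this well.

\paragraph{Noise a priori}
The user can send $x_i$ plus Laplace noise, which serves all queries. For smooth queries the bias can be removed by deconvolution \cite{CDD+25}. But this message carries little information about features smaller than $1/\eps$. We show that for KDE in the plane, its mean squared error (MSE) can be $\Omega(\sqrt n)$ times the optimum, whatever the analyst does.

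\paragraph{Noise a posteriori}
The user can privatize each $f_t(x_i)$ by smooth sensitivity. With $k$ queries, each gets budget $\eps/k$. The noise then grows by a factor $k$, and it also decays $k$ times more slowly with distance. Infinite families are out of reach.

\subsection{Private Functionals for Geo-Privacy}
Our starting point is that the Lipschitz constant is the wrong sensitivity for a functional. On a ball of radius $1/\eps$, write $F$ as a combination of scalar $1$-Lipschitz functions with vector coefficients. The least total norm of the coefficients is the \emph{nuclear Lipschitz constant} of $F$ on that ball. A smoothed version of it determines the optimal error. We obtain three main results.

\begin{enumerate}
\item \emph{Instance optimality for every functional} (Theorem~\ref{thm:main}). For any $\eta>0$, our unbiased $\eps$-GP mechanism matches every unbiased $(1-\eta)\eps$-GP protocol on every dataset, up to a factor that depends only on $\eta$ and the dimension of the input space. The competitor may be interactive and may be designed for that dataset. On the line we can take $\eta=0$. Biased protocols obey the same lower bound asymptotically, in any neighborhood of the dataset.
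\item \emph{One mechanism for all geometric families} (Theorem~\ref{thm:univ}). On $\R^d$, one fixed message serves every family closed under translations, rotations and dilations. Its worst-case MSE is within $O(\log n)$ of the best non-interactive protocol designed for the family, and this is tight. This result holds for every $n\ge2$ and assumes neither continuity nor unbiasedness.
\item \emph{Kernels in any dimension} (Theorem~\ref{thm:kernel}). The factor in the first result must grow exponentially with the dimension. For translation-invariant kernels, however, we determine the optimal worst-case variance up to an absolute constant.
\end{enumerate}

Table~\ref{tab} shows the consequences for KDE. The main technical challenge is that the optimal variance decays like $e^{-\eps r}$ with the distance $r$ from the places where $F$ changes. A noisy location with such tails appears to use the entire budget already. We therefore give its likelihood a flat top, and let the extra bit depend on the input only there. The same bit must also cancel the bias caused by the tails.

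We have not optimized constants or run experiments. For a general functional, the optimal decomposition comes from a duality argument, and we do not claim an efficient algorithm for it. In all our applications it is explicit.

\subsection{Related Work}
Instance optimality in central DP was studied in \cite{AD20,HLY21}. The comparison with unbiased mechanisms follows \cite{AD20,NT24}, and the comparison over a neighborhood follows \cite{HLY21}. Better noise distributions for scalar smooth sensitivity appear in \cite{HT24}. Kernel functionals have been released under DP using Gaussian processes \cite{HRW13} and random features \cite{WNM23}. The recent work \cite{LSY26} treats a different GP problem, in which the private datum is itself a function; it also points out that \cite{LY24} degrades quickly on many queries. Debiasing of Laplace noise is studied in \cite{CDD+25,HIPS26}. The idea of one mechanism that is optimal for many analysts goes back to \cite{GRS09}, for a single count.

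The closest result is that of Edmonds, Nikolov and Ullman \cite{ENU20}, who characterize the worst-case error of linear queries under non-interactive LDP by a factorization norm. Our use of duality follows theirs. Their setting has no geometry, so it has no counterpart to the dependence on the instance or to the query-independent mechanism.

We borrow several tools. The nuclear Lipschitz constant is an instance of Grothendieck's integral norm; see \cite{CZ12} for Lipschitz versions. One-bit randomizers come from \cite{DJW18,BS15}, and random Fourier features from \cite{RR07}. Our lower bounds for interactive protocols use the product form of transcript likelihoods \cite{DR19,BCO20} and the van Trees method \cite{GL95}.

\section{Preliminaries}
\subsection{Metric spaces}
Throughout, $(U,\dist)$ is geodesic and has doubling dimension at most $D$, i.e., every ball is covered by $2^D$ balls of half the radius. Examples are spheres and convex subsets of finite-dimensional normed spaces. The space $\R^d$ always has the Euclidean metric. We write $C,c$ for positive constants that depend only on $D$ (or $d$) and may change between occurrences. An $s$-separated set has at most $C(1+r/s)^D$ points in a ball of radius $r$.

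The \emph{slope} of $g$ at $x$ is $\limsup_{x'\to x}|g(x')-g(x)|/\dist(x,x')$. Since $U$ is geodesic, a function with slope at most $K$ everywhere is $K$-Lipschitz. We write $\B(z,r)$ for the closed ball, and $\B(z):=\B(z,1/\eps)$. For a finitely supported function $m$, let $m(g):=\sum_u m(u)g(u)$, where the product is the inner product if both factors are vectors. We call $m$ \emph{zero-sum} if it is finitely supported and $\sum_um(u)=0$.

\subsection{Geo-Privacy}
\begin{definition}[$\eps$-GP \cite{ABCP13,CABP13}]
A mechanism $M$ on $U$ is $\eps$-GP if $\Pr[M(x)\in S]\le e^{\eps\dist(x,x')}\Pr[M(x')\in S]$ for all $x,x'\in U$ and all measurable $S$.
\end{definition}

In a \emph{protocol}, $n$ users post messages to a public transcript over finitely many rounds. A message may depend on the sender's input and coins, on a public random seed, and on earlier messages. The protocol is $\eps$-GP if the transcript, including the seed, is $\eps$-GP in each input when the others are fixed. It is \emph{non-interactive} if each user sends one message without seeing the others.

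Fix a dataset $\mathbf x=(x_1,\dots,x_n)$. Let $L_i(u)$ be the likelihood ratio of the transcript when $x_i$ is replaced by $u$, relative to $\mathbf x$. By the chain rule, each factor of the transcript's density involves only one input. So the likelihood ratio of the dataset $(u_1,\dots,u_n)$ is $\prod_iL_i(u_i)$. With expectations taken under $\mathbf x$,
\begin{equation}\label{eq:lr}
\E\prod_iL_i(u_i)=1,\qquad L_i(x_i)=1,\qquad \ln L_i\text{ is $\eps$-Lipschitz}.
\end{equation}
For the last property, define $L_i$ on a countable dense set and extend it by continuity.

Except in Section~\ref{sec:opt}, where errors are added over queries, a functional may have any index set. To add errors we take it to be countable and regard $F$ as a map $U\to\ell_2$. A weighted continuum of queries reduces to this case by choosing an orthonormal basis of $L^2$. The true answer is $A(\mathbf x):=\frac1n\sum_iF(x_i)$, and the aggregated squared error of an estimate $\hat A$ is $\ASE(\mathbf x):=\E\|\hat A-A(\mathbf x)\|^2$. A protocol is \emph{unbiased} if $\E\hat A=A(\mathbf x)$ for all $\mathbf x$.

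In all proofs we rescale the metric so that $\eps=1$.

\section{Private Functionals for Geo-Privacy}
\subsection{Defining Nuclear Sensitivity}
\begin{definition}[Dictionary]
A \emph{dictionary} at $z$ is a random $1$-Lipschitz function $\phi:\B(z)\to\R$ with $\phi(z)=0$. It \emph{represents} a query $f$ with \emph{cost} $\ell$ and \emph{tolerance} $\alpha$ if there is a random variable $v$, on the same probability space, with
\[
\E v^2\le\ell^2\qquad\text{and}\qquad |f(x)-f(z)-\E[v\,\phi(x)]|\le\alpha\quad\text{for all }x\in\B(z).
\]
The tolerance is $0$ unless stated otherwise.
\end{definition}
The point is that $\phi$ is shared by all queries. Only the coefficient $v$ depends on $f$.

\begin{definition}[Smooth nuclear sensitivity]
For $F:U\to\ell_2$, the \emph{nuclear Lipschitz constant} $N(z)$ is the infimum of $(\sum_t\ell_t^2)^{1/2}$ over dictionaries at $z$ that represent every $f_t$ with cost $\ell_t$. For $a\ge0$, the \emph{smooth nuclear sensitivity} $B_a$ is given by
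\[
B_a(x)^2:=\sum_{r=0}^\infty(r+1)^ae^{-r}\sup\{N(z)^2: r\le\eps\dist(x,z)<r+1\},
\]
where an empty supremum is $0$.
\end{definition}

For a single query, $N(z)$ is its Lipschitz constant on $\B(z)$. We will often use
\begin{equation}\label{eq:sup}
B_0(x)^2\ge N(z)^2e^{-\eps\dist(x,z)}\quad\text{for all }z.
\end{equation}
Call a zero-sum $m:\B(z)\to\ell_2$ a \emph{certificate} at $z$ if $\|m(\phi)\|\le1$ for every $1$-Lipschitz $\phi:\B(z)\to\R$.

\begin{lemma}\label{lm:dual}
$N(z)$ is the supremum of $m(F)$ over certificates at $z$. If it is finite, some dictionary attains it.
\end{lemma}
\begin{proof}
Let $N^*$ be the supremum. For a dictionary with coefficient vector $v=(v_t)_t$, we have $m(F)=\E\langle m(\phi),v\rangle\le\E\|v\|$. Hence $N^*\le N(z)$.

Suppose $N^*<\infty$. Let $\mathcal K$ be the set of pairs $(\phi,v)$ where $\phi$ is $1$-Lipschitz, $\phi(z)=0$ and $\|v\|\le1$. It is compact in the product of the pointwise and weak topologies. Each zero-sum $m$ gives a continuous function $\tilde m(\phi,v):=\langle m(\phi),v\rangle$ on $\mathcal K$, and $|m(F)|\le N^*\max|\tilde m|$. By the Hahn--Banach and Riesz theorems, $m(F)=\int\tilde m\,d\mu$ for a signed measure $\mu$ of total variation at most $N^*$. Replace $v$ by $-v$ on the negative part and add mass at $v=0$, so that $\mu$ becomes $N^*$ times a probability measure. Taking $m$ supported on $\{x,z\}$ gives $F(x)-F(z)=\E[N^*v\,\phi(x)]$.
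\end{proof}

\subsection{GP Mechanisms with Dictionaries}
Let $\Z$ be a maximal $\frac1{4\eps}$-separated subset of $U$. We first need a noisy location whose likelihood has the steepest possible tails and a flat top. The proof of the next lemma is in Appendix~\ref{app:anchor}.

\begin{lemma}[Flat-top mechanism]\label{lm:anchor}
There is an $\eps$-GP mechanism that outputs $(z,j)\in\Z\times\{0,1\}$ with probability $p_{z,j}(x)\le Ce^{-\eps\dist(x,z)}$, such that $p_{z,1}(x)=p_0$ for all $x\in\B(z)$. Here $p_0>0$ depends only on $D$.
\end{lemma}

\begin{lemma}[Dictionary mechanism]\label{lm:mech}
Fix a dictionary at every $z\in\Z$. There is an $\eps$-GP mechanism, depending only on these dictionaries, with the following property. Suppose the dictionary at each $z$ represents $f$ with cost $\ell(z)$ and tolerance $\alpha$, and
\[
V(x):=\sum_{z\in\Z}e^{-\eps\dist(x,z)}\big(\ell(z)/\eps+\alpha\big)^2<\infty.
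\]
Then there is an estimator $\hat f$ such that, on every input $x$, $|\E\hat f-f(x)|\le\alpha$ and $\E(\hat f-f(x))^2\le CV(x)$.
\end{lemma}
\begin{proof}
Let $P_z:=p_{z,0}+p_{z,1}$, so that $\ln P_z$ is $1$-Lipschitz. Normalize the functions $(\frac12-\dist(\cdot,z))_+$, $z\in\Z$, to a partition of unity $\{\chi_z\}$. Their sum is at least $\frac14$ and locally has at most $C$ terms, so each $\chi_z$ is $C_0$-Lipschitz for a constant $C_0$. Let $\beta:=1/(C_0+2)$. Let $\pi_y$ be the distribution on $\Z$ with $\pi_y(z)\propto e^{-\dist(y,z)/2}$. On input $x$:
\begin{enumerate}
\item Draw $(y,j)$ by Lemma~\ref{lm:anchor}. If $j=0$, release it and stop.
\item Draw a function $\psi$ on $\B(y)$. With probability $\frac12$, let $\psi=\phi$ be drawn from the dictionary at $y$. Otherwise draw $z\sim\pi_y$ and let $\psi:=P_z(\cdot)/(eP_z(y))$.
\item Draw $b\in\{-1,1\}$ with mean $\beta\chi_y(x)\psi(x)$, read as $0$ outside $\B(y)$. Release $(y,j)$, the random choices of step 2, and $b$.
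\end{enumerate}
Step 2 does not look at $x$. In both of its cases, $\psi$ is $1$-Lipschitz and $|\psi|\le1$.

\emph{Privacy.} Outputs with $j=0$ are covered by Lemma~\ref{lm:anchor}. Relative to the law of step 2, an output with $j=1$ has likelihood
\[
p_{y,1}(x)\cdot\tfrac12\big(1+b\beta\chi_y(x)\psi(x)\big).
\]
Where $\dist(x,y)<1$, the first factor is constant, and the logarithm of the second has slope at most $\beta(C_0+1)/(1-\beta)=1$. Where $\dist(x,y)>\frac12$, the second factor is constant. So the log-likelihood has slope at most $1$ everywhere, and it is $1$-Lipschitz.

\emph{The estimator.} In the first case of step 2, let $w:=2v$, where $v$ is the coefficient of $f$. In the second, let $w:=2eP_z(y)(f(y)-f(z))/\pi_y(z)$. Set
\[
\hat f:=f(y)+\frac{bw}{\beta p_0}\quad\text{if }j=1,\qquad\qquad\hat f:=f(y)\quad\text{if }j=0.
\]
Put $\lambda(z):=\ell(z)+\alpha$, so that $|f(u)-f(z)|\le\lambda(z)$ for $u\in\B(z)$.

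\begin{claim}\label{clm:hardy}
For $s\in\{1,\frac32\}$ and $x\in U$,
$\sum_{z\in\Z}e^{-s\dist(x,z)}(f(z)-f(x))^2\le C\sum_{z\in\Z}e^{-s\dist(x,z)}\lambda(z)^2$.
\end{claim}
\begin{proof}
On a geodesic from $z$ to $x$, mark the points at distance $k/2$ from $z$, for integers $0\le k\le2\dist(x,z)$. Let $z_k\in\Z$ be within $\frac14$ of the $k$th mark. The piece of the geodesic that follows this mark lies in $\B(z_k)$. So $|f(z)-f(x)|\le2\sum_k\lambda(z_k)$, and Cauchy--Schwarz gives $(f(z)-f(x))^2\le7\sum_k(k+1)^2\lambda(z_k)^2$. Also $\dist(x,z)\ge\dist(x,z_k)+\frac k2-\frac14$, and a given point of $\Z$ serves as $z_k$ for at most $C(k+1)^D$ points $z$. The claim follows since $\sum_k(k+1)^{D+2}e^{-k/2}\le C$.
\end{proof}

\emph{Second moment.} We have $P_z(y)^2/\pi_y(z)\le Ce^{-\frac32\dist(y,z)}$. So the claim gives
\[
\E[w^2\mid y,j=1]\le C\sum_ze^{-\frac32\dist(y,z)}\lambda(z)^2.
\]
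Multiply by $p_{y,1}(x)\le Ce^{-\dist(x,y)}$ and sum over $y$. By the triangle inequality,
\[
\sum_ye^{-\dist(x,y)-\frac32\dist(y,z)}\le e^{-\dist(x,z)}\sum_ye^{-\frac12\dist(y,z)}\le Ce^{-\dist(x,z)},
\]
so $\E(\hat f-f(y))^2\le CV(x)$. The claim with $s=1$ gives $\E(f(y)-f(x))^2\le CV(x)$. These bounds also show that the series below converge absolutely.

\emph{Bias.} For $x\in\B(y)$,
\[
\E[w\psi(x)\mid y,j=1]=\E[v\phi(x)]+\sum_zP_z(x)(f(y)-f(z)),
\]
which is within $\alpha$ of $f(x)-\sum_zP_z(x)f(z)$. Since $p_{y,1}(x)=p_0$ whenever $\chi_y(x)\ne0$,
\[
\E\hat f=\sum_zP_z(x)f(z)+\sum_y\chi_y(x)\,\E[w\psi(x)\mid y,j=1].
\]
This is within $\alpha$ of $f(x)$, because $\sum_y\chi_y(x)=1$.
\end{proof}

\subsection{Instance Optimality}\label{sec:opt}
\begin{theorem}\label{thm:main}
Let $F:U\to\ell_2$. Put $a:=d-1$ if $U=\R^d$, and $a:=D$ otherwise.
\begin{enumerate}
\item If $B_a$ is finite somewhere, there is an unbiased non-interactive $\eps$-GP protocol such that, for all $\mathbf x$,
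\[
\ASE(\mathbf x)\le\frac{C}{\eps^2n^2}\sum_iB_a(x_i)^2.
\]
\item Every unbiased $\eps$-GP protocol satisfies, for all $\mathbf x$,
\[
\ASE(\mathbf x)\ge\mathcal L(\mathbf x):=\frac1{100\,\eps^2n^2}\sum_iB_0(x_i)^2.
\]
\item Fix $\mathbf x$ and $\delta>0$. Let $\mathcal N_k$ consist of the datasets obtained by repeating each record of $\mathbf x$ $k$ times and then changing at most a $\delta$ fraction of the records. Any sequence of $\eps$-GP protocols for $kn$ users, biased or not, satisfies $\liminf_{k\to\infty}k\sup_{\mathbf x'\in\mathcal N_k}\ASE(\mathbf x')\ge\mathcal L(\mathbf x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Each user runs Lemma~\ref{lm:mech} with the dictionaries of Lemma~\ref{lm:dual}, and the analyst averages the estimates. Summed over $t$, the variance of user $i$ is at most $C\sum_{z\in\Z}e^{-\dist(x_i,z)}N(z)^2$. The shell $r\le\dist(x_i,z)<r+1$ contains at most $C(r+1)^a$ points of $\Z$.

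(2) Fix a user $i$. For finitely many $r$, choose a point $z_r$ in the $r$th shell around $x_i$, and a certificate $m^{(r)}$ at $z_r$ with $\nu_r:=m^{(r)}(F)\ge0$. Define
\[
m_i:=\sum_re^{-r}\nu_r\,m^{(r)},\qquad b_i:=m_i(F)=\sum_re^{-r}\nu_r^2,\qquad G_i:=m_i(L_i)\in\ell_2.
\]
By Lemma~\ref{lm:dual}, the supremum of $b_i$ over these choices is $B_0(x_i)^2$.

By \eqref{eq:lr}, $L_i$ is $eL_i(z_r)$-Lipschitz on $\B(z_r)$. Hence $\|G_i\|\le e\sum_re^{-r}\nu_rL_i(z_r)$. For $r\le s$ we have $L_i(z_r)L_i(z_s)\le e^{r+1}L_i(z_s)$, and $\E L_i(z_s)=1$. Thus
\begin{equation}\label{eq:score}
\E\|G_i\|^2\le e^3\sum_{r,s}e^{-|r-s|/2}\,(e^{-r/2}\nu_r)(e^{-s/2}\nu_s)\le e^3\Big(\sum_{l\in\mathbb Z}e^{-|l|/2}\Big)b_i\le83\,b_i.
\end{equation}
For $i\ne j$, \eqref{eq:lr} and the zero-sum property give
\begin{equation}\label{eq:orth}
\E\langle G_i,G_j\rangle=\sum_{u,u'}\langle m_i(u),m_j(u')\rangle=0.
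\end{equation}
Unbiasedness gives $\E[L_i(u)(\hat A-A(\mathbf x))]=(F(u)-F(x_i))/n$, so $\E\langle G_i,\hat A-A(\mathbf x)\rangle=b_i/n$. Let $b:=\sum_ib_i$. Cauchy--Schwarz applied to $\sum_iG_i$ yields $(b/n)^2\le83\,b\cdot\ASE(\mathbf x)$. Now take the supremum over the choices above.

(3) This follows from the same two estimates and the van Trees method; see Appendix~\ref{app:biased}.
\end{proof}

\begin{corollary}\label{cor:opt}
Let $0<\eta<1$. On every dataset, the protocol of Theorem~\ref{thm:main}(1) has at most $C(D,\eta)$ times the error of any unbiased $(1-\eta)\eps$-GP protocol. For $U=\R$ this holds with $\eta=0$ and an absolute constant.
\end{corollary}
\begin{proof}
For $U=\R$ we have $a=0$. In general, let $W(x):=\sup_zN(z)^2e^{-(1-\eta)\dist(x,z)}$. A smaller budget means larger balls, which can only increase $N$. So by \eqref{eq:sup} and part (2), the competitor has error at least $\frac1{100n^2}\sum_iW(x_i)$. On the other hand, $B_a(x)^2\le eW(x)\sum_r(r+1)^ae^{-\eta r}$.
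\end{proof}

\subsection{Computing Dictionaries}
From now on $U=\R^d$. We normalize the Fourier transform by $g(x)=\int\hat g(\omega)e^{\mathrm i\langle\omega,x\rangle}d\omega$.

\begin{lemma}[Fourier dictionary]\label{lm:fourier}
For every probability density $\pi$ on $\R^d$ and every $z$, there is a dictionary at $z$ that represents each real function $g$ with integrable $\hat g$ at squared cost $2\int\|\omega\|^2|\hat g(\omega)|^2/\pi(\omega)\,d\omega$, whenever this is finite (with $0/0=0$).
\end{lemma}
\begin{proof}
Draw $\omega\sim\pi$ and a uniform phase $\theta$. Set
\[
\phi(x):=\frac{\cos(\langle\omega,x\rangle+\theta)-\cos(\langle\omega,z\rangle+\theta)}{\|\omega\|},\qquad
v:=\frac{2\|\omega\|\Real(\hat g(\omega)e^{-\mathrm i\theta})}{\pi(\omega)}.
\]
For complex $q$ and real $s$, we have $\E_\theta[2\Real(qe^{-\mathrm i\theta})\cos(s+\theta)]=\Real(qe^{\mathrm is})$ and $\E_\theta[\Real(qe^{-\mathrm i\theta})^2]=|q|^2/2$. So $\E[v\phi(x)]=g(x)-g(z)$, at the stated cost.
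\end{proof}

To represent a query $f$ at $z$, we may use any $g$ that agrees with $f$ on $\B(z)$. A useful density is $\pi_h(\omega)\propto(1+h\|\omega\|)^{-2d}$. By Plancherel's theorem its squared cost is at most
\begin{equation}\label{eq:sob}
Ch^{-d}\big(\|\nabla g\|_2^2+h^{2d}\|\nabla^{d+1}g\|_2^2\big).
\end{equation}

\subsection{A Query-Independent Mechanism}
The appeal of noise a priori is that users need not know the queries. We now show that this costs little for geometric families. For any $f:\R^d\to\R$, let $\mathcal S(f)$ consist of the functions $f\circ S^{-1}$, where $S(x)=sOx+t$ with $s\in[1,2]$, $O$ orthogonal and $t\in\R^d$. A family closed under similarities contains $\mathcal S(f)$ for each of its members $f$.

\begin{theorem}\label{thm:univ}
For $n\ge2$, there is a non-interactive $\eps$-GP protocol whose messages depend only on $d$, $\eps$, $n$ and the users' inputs and coins, with the following property. Let $f:\R^d\to\R$ be arbitrary. Suppose some non-interactive $\eps$-GP protocol answers each query in $\mathcal S(f)$ with MSE at most $\alpha^2$ on all datasets. Then from our messages, the analyst can answer each query in $\mathcal S(f)$ with MSE at most $C\alpha^2\log n$ on all datasets.
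\end{theorem}

We first describe what an accurate protocol implies about $f$. Fix a non-interactive $1$-GP protocol, and let $L_i$ be as in \eqref{eq:lr} for the all-zero dataset. For a real zero-sum $m$, define
\[
I(m):=\sum_i\E\,m(L_i)^2,\qquad\check m(\omega):=\sum_um(u)e^{\mathrm i\langle\omega,u\rangle}.
\]
The next lemma is a two-point testing bound, proved in Appendix~\ref{app:univ}.

\begin{lemma}\label{lm:two}
If the protocol answers $f$ with MSE at most $\alpha^2$ on all datasets, then $|m(f)|\le C\alpha\big(\|m\|_1+\sqrt{I(m)}\big)$ for every real zero-sum $m$ supported in $\B(0,3)$.
\end{lemma}

Let $\zeta_0$ be a smooth compactly supported function equal to $1$ on $\B(0,3)$, and let $\varrho(\omega):=\sum_i\E|\widehat{\zeta_0L_i}(\omega)|^2$. Each $\zeta_0L_i$ is bounded by $C$ and is $C$-Lipschitz. So for $m$ supported in $\B(0,2)$, Plancherel's theorem gives
\begin{equation}\label{eq:budget}
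\int(1+\|\omega\|)^2\varrho(\omega)\,d\omega\le Cn,\qquad
\int_{\|t\|\le1}I(m(\cdot-t))\,dt\le C\int|\check m(\omega)|^2\varrho(\omega)\,d\omega.
\end{equation}
In words, every GP protocol has a fixed budget to spread over frequencies. Invariance under rotations and dilations makes it useless to favor particular frequencies within an octave.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Each user runs Lemma~\ref{lm:mech} with the Fourier dictionary for
\[
\pi(\omega)\propto(1+\|\omega\|)^{-d}\,\mathbf 1\{\|\omega\|\le n\}.
\]
The normalizing constant is at most $C\log n$. Define the dual pair of norms
\[
\|g\|_+^2:=\int(1+\|\omega\|)^{d+2}|\hat g(\omega)|^2d\omega,\qquad
\|m\|_-^2:=\int(1+\|\omega\|)^{-d-2}|\check m(\omega)|^2d\omega.
\]

Let $I$ and $\varrho$ belong to the competing protocol, and let $m$ be real, zero-sum and supported in $\B(0,1)$. Draw $S$ with $s\in[1,2]$, $O$ and $t\in\B(0,1)$ uniform and independent. For $\|\omega\|\ge1$, the point $sO^{\mathsf T}\omega$ has norm at most $2\|\omega\|$ and density at most $C\|\omega\|^{-d}$. Hence
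\[
\E|\check m(sO^{\mathsf T}\omega)|^2\le C(1+\|\omega\|)^2\|m\|_-^2.
\]
This also holds for $\|\omega\|\le1$, because $|\check m(\xi)|=|m(\zeta_0e^{\mathrm i\langle\xi,\cdot\rangle})|\le C\|m\|_-$ for $\|\xi\|\le2$. By \eqref{eq:budget}, some $S$ has $I(m\circ S^{-1})\le Cn\|m\|_-^2$. Lemma~\ref{lm:two}, applied to $m\circ S^{-1}$ and $f\circ S^{-1}$, gives
\[
|m(f)|\le C\alpha\|m\|_1+C\alpha\sqrt n\,\|m\|_-.
\]

By Hahn--Banach, the linear map $m\mapsto m(f)$ is a sum of two linear maps, each bounded by one of these terms. They have the form $m(f_0)$ and $m(g)$ for real functions with $\sup|f_0|\le C\alpha$ and $\|g\|_+\le C\alpha\sqrt n$. Taking $m$ supported on two points shows that $f-f_0-g$ is constant on $\B(0,1)$. Translates of $f$ have the same family $\mathcal S(f)$, so such a decomposition exists on every unit ball. Composing with $S^{-1}$ gives one for every member of $\mathcal S(f)$.

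Finally, remove from $g$ the frequencies with $\|\omega\|>n$. By Cauchy--Schwarz, this changes $g$ pointwise by at most $C\|g\|_+/n\le C\alpha$. By Lemma~\ref{lm:fourier}, our dictionary represents the remainder with squared cost at most $C\|g\|_+^2\log n$. So at every $z$, it represents each query in $\mathcal S(f)$ with tolerance $C\alpha$ and squared cost $Cn\alpha^2\log n$. By Lemma~\ref{lm:mech}, the average of the $n$ estimates has bias at most $C\alpha$ and variance at most $C\alpha^2\log n$.
\end{proof}

\section{Applications}
We return to the three applications of \cite{LY24}, and now release each whole family from one message. Variances in the upper bounds are per user. Below, $\zeta$ is a fixed smooth function that equals $1$ on $\B(0,1)$ and vanishes outside $\B(0,2)$.

\subsection{Threshold Functions}
Fix a smooth nondecreasing $\sigma$ that is $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. The soft threshold of width $\tau$ at $T$ is $f_T(x):=\sigma((x-T)/\tau)$.

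\begin{lemma}\label{lm:thr}
For $\tau\le1/\eps$, one $\eps$-GP message gives unbiased estimates of $f_T(x)$ for all $T\in\R$, with variance at most $C(\eps\tau)^{-2}e^{-\eps|x-T|}$. For each $T$ and each dataset, this is optimal up to a constant among unbiased $\eps$-GP protocols that answer only $f_T$.
\end{lemma}
\begin{proof}
Use $\pi_\tau$. If $|z-T|>2$, then $f_T$ is constant on $\B(z)$ and the cost is $0$. Otherwise $g:=\zeta(\cdot-z)f_T$ has $\|g'\|_2^2\le C/\tau$ and $\|g''\|_2^2\le C/\tau^3$, so \eqref{eq:sob} is at most $C/\tau^2$. Apply Lemma~\ref{lm:mech}. For the single query $f_T$ we have $N(T)\ge1/\tau$, so the lower bound follows from \eqref{eq:sup} and Theorem~\ref{thm:main}(2).
\end{proof}

\subsection{Two-Way Threshold Functions}
For $T\in\R^2$, let $f_T(x):=f_{T_1}(x_1)f_{T_2}(x_2)$. Here releasing all queries does have a price.

\begin{claim}\label{clm:tri}
Let $F=(f_1,\dots,f_k)$. Suppose there are points $u_j\ne u_j'$ in $\B(z)$ with $f_l(u_j)-f_l(u_j')=\lambda\|u_j-u_j'\|\,\mathbf 1\{j\ge l\}$ for all $j,l\le k$. Then $N(z)\ge\lambda\sqrt k\,\ln(k)/\pi$.
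\end{claim}
\begin{proof}
Let $\Gamma_{jl}:=\mathbf 1\{j\ge l\}$. A dictionary for $F$ gives $\lambda\Gamma=\E[\psi v^{\mathsf T}]$, where $\psi_j:=(\phi(u_j)-\phi(u_j'))/\|u_j-u_j'\|\in[-1,1]$. So the trace norm of $\lambda\Gamma$ is at most $\sqrt k\,\E\|v\|$. The singular values of $\Gamma$ are $\big(2\sin\frac{(2j-1)\pi}{4k+2}\big)^{-1}\ge\frac k{\pi j}$ for $j=1,\dots,k$.
\end{proof}

\begin{lemma}
Let $\tau\le1/(6\eps)$ and $V_\tau:=(\eps\tau)^{-2}\log^2\frac1{\eps\tau}$. One $\eps$-GP message gives unbiased estimates of $f_T(x)$ for all $T\in\R^2$, with variance at most $CV_\tau(1+\eps\rho)e^{-\eps\rho}$. Here $\rho$ is the distance from $x$ to the boundary of the quadrant $\{u:u\ge T\}$. Conversely, for any unbiased $\eps$-GP protocol, if all users are at one point then some query has variance at least $cV_\tau/n$.
\end{lemma}
\begin{proof}
Let $g_j:=\zeta(\cdot-z_j)f_{T_j}$, so that $g_1(x_1)g_2(x_2)$ agrees with $f_T$ on $\B(z)$. The $L^1$ norms of $g_j$, $g_j'$ and $\tau^2g_j'''$ are at most $C$. So $|\hat g_j(\xi)|\le Cq(\xi)$, where $q(\xi):=\min\{1,|\xi|^{-1},\tau^{-2}|\xi|^{-3}\}$. With $\pi(\omega)\propto\|\omega\|q(\omega_1)q(\omega_2)$, the cost in Lemma~\ref{lm:fourier} is at most
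\[
C\int\|\omega\|q(\omega_1)q(\omega_2)\,d\omega\le C\tau^{-1}\log(1/\tau).
\]
The cost is $0$ unless $z$ is within distance $2$ of the boundary. At most $C(1+r)$ such points of $\Z$ lie within distance $r$ of $x$, and none is closer than $\rho-2$. Lemma~\ref{lm:mech} gives the upper bound.

For the lower bound, translate so that the users are at $0$. Apply Claim~\ref{clm:tri} with $z=0$, $k=\lfloor1/(3\tau)\rfloor$, thresholds $(0,(2l-1)\tau)$, points $u_j=(\tau,2j\tau)$ and $u_j'=(-\tau,2j\tau)$, and $\lambda=1/(2\tau)$. By Theorem~\ref{thm:main}(2), the $k$ variances add up to at least $ckV_\tau/n$.
\end{proof}

\paragraph{Remark.} The smoothness of $\sigma$ matters, even for one-way thresholds. The ramp used in \cite{LY24} is piecewise linear. Placing its lower corner at $k$ consecutive points of a fine grid satisfies Claim~\ref{clm:tri} with $\lambda=1/\tau$, for every $k$. So no unbiased GP mechanism has bounded variance for all of its translates.

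\subsection{Gaussian Kernel Density Estimation}
Let $\kappa_{t,h}(x):=e^{-\|x-t\|^2/(2h^2)}$.

\begin{lemma}\label{lm:kde}
For $h\le1/\eps$, one $\eps$-GP message gives unbiased estimates of $\kappa_{t,h'}(x)$ for all $t\in\R^d$ and all $h'\in[h/2,h]$, with variance at most $C(\eps h)^{-2}e^{-\eps\|x-t\|}$. For each query and each dataset, this is optimal up to a factor $C$ among unbiased $\eps$-GP protocols that answer only that query.
\end{lemma}
\begin{proof}
Use $\pi_h$ and $g:=\zeta(\cdot-z)\kappa_{t,h'}$. For $k\le d+1$ we have $\|\nabla^kg(u)\|\le Ch^{-k}e^{-\|u-t\|^2/(4h^2)}$. So by \eqref{eq:sob}, the squared cost at $z$ is at most $Ch^{-d-2}\int_{\B(z,2)}\kappa_{t,h}$. Lemma~\ref{lm:mech} bounds the variance by
\[
Ch^{-d-2}\int e^{-\|x-u\|}\kappa_{t,h}(u)\,du\le Ch^{-d-2}e^{-\|x-t\|}\int e^{\|u-t\|}\kappa_{t,h}(u)\,du\le Ch^{-2}e^{-\|x-t\|}.
\]
For a single query $N(t)\ge e^{-1/2}/h$, and the lower bound follows as in Lemma~\ref{lm:thr}.
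\end{proof}

The same queries show that Theorem~\ref{thm:univ} is tight, and that the planar Laplace mechanism \cite{ABCP13} cannot take its place. That mechanism releases a point $y\in\R^2$ with density proportional to $e^{-\eps\|y-x\|}$. The proof is in Appendix~\ref{app:univ}.

\begin{lemma}\label{lm:tight}
\begin{enumerate}
\item For every non-interactive $\eps$-GP protocol with $n\ge16$, there are $h\le1/(2\eps)$ and $t$ such that every estimator for $\kappa_{t,h}$ has worst-case MSE at least $c\log n/(n\eps^2h^2)$.
\item For the planar Laplace mechanism and $h\le1/\eps$, every estimator for $\kappa_{0,h}$ has worst-case MSE at least $c\min\{1,1/(n\eps^4h^4)\}$.
\end{enumerate}
\end{lemma}
By Lemma~\ref{lm:kde}, the family $\mathcal S(\kappa_{0,h})$ can be answered with MSE $C/(n\eps^2h^2)$ when $h\le1/(2\eps)$. So the first item is a loss of $\Omega(\log n)$. At $\eps h=n^{-1/4}$, the second is a loss of $\Omega(\sqrt n)$.

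\subsection{Other Kernels and High Dimensions}
The dependence on the dimension in Corollary~\ref{cor:opt} cannot be avoided, as the next lemma shows. Its proof is in Appendix~\ref{app:dim}.

\begin{lemma}\label{lm:dim}
For $d\ge32$ and $n=1$, there is a functional on $\R^d$ with the following property. For every $\eps$-GP mechanism, there is an input where its error is at least $\frac1{32}$, while some unbiased $\frac\eps2$-GP mechanism has error at most $64d^2e^{-d/128}$.
\end{lemma}

In the worst case, kernels behave much better. Let $\mu$ be a finite measure on $\R^d$ with $0<\Lambda^2:=\int\|\omega\|^2d\mu<\infty$. Let $\mathcal H_\mu$ consist of the functions
\[
f(x)=\Real\int q(\omega)e^{\mathrm i\langle\omega,x\rangle}d\mu(\omega),\qquad\int|q|^2d\mu\le1.
\]
If $\mu$ is the spectral measure of a real translation-invariant kernel, this is the unit ball of its reproducing kernel Hilbert space. The next theorem is thus a pure-GP counterpart of the Gaussian process mechanism of \cite{HRW13}.

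\begin{theorem}\label{thm:kernel}
One $\eps$-GP message gives unbiased estimates of all $f\in\mathcal H_\mu$, with variance at most $250\Lambda^2/\eps^2$. Conversely, for any unbiased $\eps$-GP protocol, if all users are at one point then some $f\in\mathcal H_\mu$ has variance at least $\Lambda^2/(100n\eps^2)$.
\end{theorem}
\begin{proof}
Let $\eps_0:=\frac25$. We estimate the contributions of high and low frequencies independently.

\emph{High frequencies.} Draw $\omega$ from $\|\omega\|^2\mu/\Lambda^2$ and a uniform phase $\theta$. If $\|\omega\|\le\eps_0$, the estimate is $0$. Otherwise release $\omega$, $\theta$ and $W:=\cos(\langle\omega,x\rangle+\theta)+\mathrm{Lap}(\|\omega\|/\eps_0)$, and use the estimate $2\Lambda^2\|\omega\|^{-2}\Real(q(\omega)e^{-\mathrm i\theta})W$. This is $\eps_0$-GP. As in Lemma~\ref{lm:fourier}, it is unbiased for the part of $f$ with $\|\omega\|>\eps_0$. Since $\E[W^2\mid\omega,\theta]\le3\|\omega\|^2/\eps_0^2$, its second moment is at most $6\Lambda^2/\eps_0^2$.

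\emph{Low frequencies.} Let $\lambda:=\eps_0^2/\Lambda^2$. Restrict $\lambda\mu$ to $\|\omega\|\le\eps_0$, and pad it to an integer mass $k$ with a dummy atom that has $\omega=0$ and $q=0$. Cut it into probability measures $\mu_1,\dots,\mu_k$ in order of decreasing $\|\omega\|$, splitting atoms if needed. Draw $\omega_j\sim\mu_j$ independently. Then $\|\omega_1\|\le\eps_0$ and $\|\omega_{j+1}\|^2\le\int\|\omega\|^2d\mu_j$, so $\sum_j\|\omega_j\|^2\le2\eps_0^2$.

Let $\Omega$ be the matrix with rows $\omega_j$. Write its singular value decomposition as $\Omega=\sum_ls_lQ_lu_l^{\mathsf T}$, where $Q_l$ are the orthonormal columns of a matrix $Q$. Release the frequencies and $Y_l:=s_l\langle u_l,x\rangle+Z_l$, with independent $Z_l\sim\mathrm{Lap}(1)$. By Cauchy--Schwarz, the privacy loss is at most
\[
\sum_ls_l|\langle u_l,x-x'\rangle|\le\Big(\sum_ls_l^2\Big)^{1/2}\|x-x'\|\le\sqrt2\,\eps_0\|x-x'\|.
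\]
We have $QY=\Omega x+QZ$ and $\E e^{\mathrm i(QZ)_j}=1/\gamma_j$, where $\gamma_j:=\prod_l(1+Q_{jl}^2)\le e$. So the estimate
\[
H(Y):=\lambda^{-1}\Real\sum_jq(\omega_j)\gamma_je^{\mathrm i(QY)_j}
\]
has conditional mean $\lambda^{-1}\Real\sum_jq(\omega_j)e^{\mathrm i\langle\omega_j,x\rangle}$ given the frequencies. This mean is unbiased for the low part of $f$. Its variance is at most $1/\lambda$, because $\E\sum_j|q(\omega_j)|^2\le\lambda$.

Since $Q$ has operator norm at most $1$, we have $\|\nabla H\|^2\le e^2\lambda^{-2}\sum_j|q(\omega_j)|^2$. Independent $\mathrm{Lap}(1)$ variables satisfy the Poincar\'e inequality $\mathrm{Var}(H)\le4\E\|\nabla H\|^2$ \cite{BL97}. So the expected conditional variance is at most $4e^2/\lambda$. Altogether, the privacy parameter is $(1+\sqrt2)\eps_0<1$, and the variance is at most $(7+4e^2)\Lambda^2/\eps_0^2\le250\Lambda^2$.

\emph{Lower bound.} Every $C^1$ map $F:\R^d\to\R^d$ has $N(x)\ge\operatorname{div}F(x)$. Indeed, given a dictionary, the average of $\operatorname{div}F$ over a small ball around $x$ is $\E\langle v,\overline{\nabla\phi}\rangle\le\E\|v\|$, where $\overline{\nabla\phi}$ is the average gradient over that ball. Let the users be at $x$, and take $F_j(y):=\int\omega^{(j)}\sin\langle\omega,y-x\rangle\,d\mu$, where $\omega^{(j)}$ is the $j$th coordinate. Then $\operatorname{div}F(x)=\Lambda^2$. Also $F_j=\sqrt{\lambda_j}f_j$ with $f_j\in\mathcal H_\mu$ and $\lambda_j:=\int(\omega^{(j)})^2d\mu$. Theorem~\ref{thm:main}(2) gives $\sum_j\lambda_j\mathrm{Var}(\hat f_j)\ge\Lambda^4/(100n)$, and $\sum_j\lambda_j=\Lambda^2$.
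\end{proof}

\paragraph{Remark.} For $\mu=\mathcal N(0,h^{-2}I)$, every $\kappa_{t,h}$ lies in $\mathcal H_\mu$. So the whole KDE can be released with variance $250d/(\eps h)^2$, for all $d$, $\eps$ and $h$. This is tight up to an absolute constant, since the $d$ queries with $t=x+he_j$ have divergence $e^{-1/2}d/h$ at $x$.

\section{Conclusions}
The error of a private functional under GP is governed, on every dataset, by its smooth nuclear sensitivity. A noisy location and one bit attain this error, and for geometric families the same message can be reused at a logarithmic cost. Two questions remain. Can the slack $\eta$ in Corollary~\ref{cor:opt} be removed when $d\ge2$? How much can interaction and bias together improve on Theorem~\ref{thm:univ} at a fixed $n$?

\appendix
\section{Missing Proofs and Derivations}
\subsection{The flat-top mechanism}\label{app:anchor}
\begin{proof}[Proof of Lemma~\ref{lm:anchor}]
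For $R\ge1$, let $\Z'$ be a maximal $R$-separated subset of $\Z$. Every point of $U$ is within $2R$ of $\Z'$. Normalize the functions $(3R-\dist(\cdot,z))_+$, $z\in\Z'$, to a partition of unity $\{\chi_z'\}$. Define
\[
q_z:=\min\{1,e^{1-\dist(\cdot,z)}\},\qquad q_z':=\min\{1,e^{4R-\dist(\cdot,z)}\},\qquad
\Sigma:=\sum_{z\in\Z}q_z+\sum_{z\in\Z'}q_z'.
\]
A ball of radius $kR$ contains at most $C(1+k)^D$ points of $\Z'$. So there is a constant $C_1\ge1$, independent of $R$, such that $\Sigma\le C_1$ and each $\chi_z'$ has slope at most $C_1/R$. Since $\ln\Sigma$ is $1$-Lipschitz, $\Sigma$ has slope at most $C_1$.

Set $p_0:=1/(2C_1)$, $R:=C_1/p_0$ and $s:=1-p_0\Sigma$. Then $s\in[\frac12,1]$, and its slope is at most $\frac12\le s$. Let
\[
p_{z,1}:=p_0q_z\quad(z\in\Z),\qquad p_{z,0}:=p_0q_z'+s\chi_z'\quad(z\in\Z'),
\]
and $p_{z,0}:=0$ for $z\notin\Z'$. These functions sum to $p_0\Sigma+s=1$, and each is at most $2e^{4R}e^{-\dist(\cdot,z)}$.

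Clearly $\ln p_{z,1}$ is $1$-Lipschitz. Let $z\in\Z'$. Where $\dist(x,z)>3R$, we have $p_{z,0}=p_0q_z'$. Where $\dist(x,z)<4R$, the slope of $p_{z,0}$ is at most $s\chi_z'+C_1/R=p_{z,0}$. So $\ln p_{z,0}$ has slope at most $1$ everywhere.
\end{proof}

\subsection{The lower bound for biased protocols}\label{app:biased}
\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Take $m_i$ and $b=\sum_{i\le n}b_i$ from the proof of part (2), and assume $b>0$. Each of the $k$ copies of user $i$ uses the same $m_i$. Define $L_i$ and $G_i$ for all $kn$ users, relative to the repeated dataset. Let $X$ be a finite set containing all $x_i$ and the supports of all $m_i$. Let $E\subset\ell_2$ be the span of the vectors $m_i(u)$, and let $\Delta$ be the diameter of $F(X)$. We use only datasets in $X$, so by projecting we may assume that $\hat A$ lies in the convex hull of $F(X)$.

Fix $0<\delta'<\min\{\delta,1\}$. For $\theta\in E$, draw the inputs $\mathbf x'$ independently from
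\[
Q_{i,\theta}(u):=(1-\delta')\mathbf 1\{u=x_i\}+\delta'/|X|+\langle\theta,m_i(u)\rangle,\qquad u\in X.
\]
For $\theta$ in a small ball that does not depend on $k$, these are distributions with $Q_{i,\theta}(x_i)\ge1-\delta'$. The transcript has likelihood ratio $p_\theta=\prod_i\bar L_i$, where $\bar L_i:=Q_{i,\theta}(L_i)\ge1-\delta'$ and $\nabla_\theta\bar L_i=G_i$. Hence
\[
\frac{\|\nabla p_\theta\|^2}{p_\theta}=\sum_i\frac{\|G_i\|^2}{\bar L_i}\prod_{l\ne i}\bar L_l+\sum_{i\ne j}\langle G_i,G_j\rangle\prod_{l\ne i,j}\bar L_l.
\]
By \eqref{eq:lr}, the estimates \eqref{eq:score} and \eqref{eq:orth} remain true when these products over the other users are inserted. So $\E[\|\nabla p_\theta\|^2/p_\theta]\le83kb/(1-\delta')$.

Let $\bar A(\theta)$ be the mean of $A(\mathbf x')$. Its projection onto $E$ has divergence $b/n$ in $\theta$. Fix a smooth prior density $\rho$, supported in the small ball, with $J:=\int\|\nabla\rho\|^2/\rho<\infty$. Integration by parts gives
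\[
\E\int\big\langle\hat A-\bar A(\theta),\nabla(\rho\,p_\theta)\big\rangle\,d\theta=b/n.
\]
We apply Cauchy--Schwarz, using $\E\nabla p_\theta=0$. It shows that, for $\theta\sim\rho$, the mean of $\|\hat A-\bar A(\theta)\|^2$ is at least
\[
\frac{(b/n)^2}{J+83kb/(1-\delta')}.
\]
The mean of $\|A(\mathbf x')-\bar A(\theta)\|^2$ is at most $\delta'\Delta^2/(kn)$. Also $\mathbf x'\notin\mathcal N_k$ with probability $e^{-\Omega(k)}$, and the squared error never exceeds $\Delta^2$. By the triangle inequality in $L^2$,
\[
\liminf_{k\to\infty}\Big(k\sup_{\mathcal N_k}\ASE\Big)^{1/2}\ge\Big(\frac{(1-\delta')b}{83n^2}\Big)^{1/2}-\Big(\frac{\delta'\Delta^2}n\Big)^{1/2}.
\]
Let $\delta'\to0$, and then take the supremum over the $m_i$.
\end{proof}

\subsection{Lower bounds for non-interactive protocols}\label{app:univ}
\begin{proof}[Proof of Lemma~\ref{lm:two}]
On $\B(0,3)$ we have $e^{-3}\le L_i\le e^3$. Fix $u,u'\in\B(0,3)$. Compare the dataset with all users at $u$ to the random dataset in which each user independently moves to $u'$ with probability $n^{-1/2}$. Given the seed, the messages are independent, and each has a likelihood ratio with mean $1$ that is within $C/\sqrt n$ of $1$. So the $\chi^2$-divergence between the transcripts is at most $(1+C/n)^n\le C$. By Cauchy--Schwarz, the two means of the estimate differ by at most $C\alpha$. Each is within $\alpha$ of the mean of the true answer, so $|f(u)-f(u')|\le C\alpha\sqrt n$.

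It follows that, for inputs drawn i.i.d.\ from any finitely supported distribution $P$ on $\B(0,3)$, the estimate has MSE at most $C\alpha^2$ about $P(f)$.

Scale $m$ so that $\|m\|_1+\sqrt{I(m)}=0.15$, and write $m=P-Q$ for two such distributions. Given the seed, the KL divergence between the two transcripts is a sum over users, and each term is at most the corresponding $\chi^2$-divergence. So the KL divergence is at most $e^3I(m)\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. By Chebyshev's inequality, the estimate is within $C\alpha$ of $P(f)$ with probability at least $\frac89$ under $P$, and likewise for $Q$. These two events cannot be disjoint. Hence $|m(f)|\le C\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tight}]
(1) Let $m_h$ put weights $1,-2,1$ on $-he_1,0,he_1$. Then $|\check m_h(\omega)|\le\min\{4,h^2\|\omega\|^2\}$. Let $J:=\lfloor\frac14\log_2n\rfloor$. Summing over $h\in\{2^{-1},\dots,2^{-J}\}$ gives $\sum_hh^{-2}|\check m_h(\omega)|^2\le C\|\omega\|^2$. By \eqref{eq:budget}, some such $h$ and some $t\in\B(0,1)$ have $I(m_h(\cdot-t))\le Cnh^2/J$. Moreover $|m_h(\kappa_{0,h})|=2-2e^{-1/2}$ and $nh^2\ge\sqrt n\ge J$. Lemma~\ref{lm:two}, applied to $\kappa_{t,h}$, gives $\alpha^2\ge cJ/(nh^2)$.

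(2) Let $m$ put weights $1,-4,6,-4,1$ on the points $jhe_1$, $j=-2,\dots,2$. Then $m(\kappa_{0,h})=6-8e^{-1/2}+2e^{-2}>1$. On output $y$, the likelihood ratio is $L(u)=e^{\|y\|-\|y-u\|}$. It is $C$-Lipschitz on $\B(0,2)$, so $|m(L)|\le Ch$. If $\|y\|\ge4h$, its fourth derivatives on $\B(0,2h)$ are at most $C(1+\|y\|^{-3})$, so $|m(L)|\le Ch^4(1+\|y\|^{-3})$. Therefore
\[
\frac{I(m)}n\le Ch^2\cdot h^2+Ch^8\int_{4h}^\infty(1+r^{-6})\,re^{-r}\,dr\le Ch^4.
\]
Lemma~\ref{lm:two} gives $\alpha^2\ge c\min\{1,1/(nh^4)\}$.
\end{proof}

\subsection{Dependence on the dimension}\label{app:dim}
\begin{proof}[Proof of Lemma~\ref{lm:dim}]
By a volume argument, the unit ball contains $2^d$ points $v_j$ that are $\frac12$-separated. Let $R:=d/32\ge1$ and $z_j:=8Rv_j$. Define
\[
F(x):=\sum_j\min\big\{1,(2-\|x-z_j\|/R)_+\big\}\,v_j.
\]
The balls $\B(z_j,2R)$ have disjoint interiors. So $F$ is $1$-Lipschitz and equals $v_j$ on $\B(z_j,R)$.

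Suppose a $1$-GP mechanism has error below $\frac1{32}$ at every $z_j$. On input $z_j$, its output lies in the open ball of radius $\frac14$ around $v_j$ with probability at least $\frac12$. These balls are disjoint, and $\|z_j-z_1\|\le16R=d/2$. So on input $z_1$ they have total probability at least $2^{d-1}e^{-d/2}>1$, a contradiction.

Now fix $j$, and let $g(x):=\frac12\min\{1,e^{(\|x-z_j\|-R)/4}\}$. With probability $g(x)$, output $v_j+2(F(x)-v_j+Z)$, where $Z$ has independent $\mathrm{Lap}(4\sqrt d)$ coordinates. Otherwise output $v_j$. Both $\ln g$ and $\ln(1-g)$ are $\frac14$-Lipschitz, and $F(x)+Z$ is $\frac14$-GP. So the mechanism is $\frac12$-GP. It is unbiased, because $g(x)=\frac12$ whenever $F(x)\ne v_j$. Its error at $z_j$ is $4g(z_j)\,\E\|Z\|^2=64d^2e^{-d/128}$.
\end{proof}
\end{document}
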